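# The Minimax Rate of Locally Private Sparse Covariance Matrix Estimation in the Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally private estimation of a $p\times p$ covariance matrix with at most $s$ nonzero off-diagonal entries per row, from $n$ samples in the Euclidean unit ball. With $N=n\epsilon^2$, Wang and Xu obtained squared error $\tilde O(s^2/N)$ in every $\ell_w$ operator norm, and this rate was later reported to be optimal in the spectral norm. We show that the minimax squared spectral error is, up to logarithmic factors,
$$\min\Big\{\frac pN,\ \frac{s^2}{N},\ \frac sN+\frac{\sqrt s}{N^{3/4}}\Big\}\qquad(s\le N).$$
Thus $s^2/N$ is the right rate only up to $s\approx N^{1/6}$. We also determine the rate for every $1\le w\le\infty$. One non-interactive protocol, with one bit per user, attains all these rates. The lower bounds hold under arbitrary interaction.

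## 1. Introduction

Covariance matrices in genomics, medicine and the social sciences often have far more entries than there are samples, so estimation relies on structure such as sparsity. The samples may also be too sensitive to hand to an analyst. Local differential privacy (LDP) addresses this by having each user randomize her own record.

Wang and Xu [1] introduced private sparse covariance estimation for samples with $\|x\|_2\le1$. They threshold a perturbed empirical covariance matrix and obtain squared error $\tilde O(s^2/N)$, where $N=n\epsilon^2$, in both the central and the local model. They leave the tightness of this bound open and ask how to find the best threshold. In the local model their bound looks natural, since it is the non-private rate of Cai and Zhou [4] with $n$ replaced by $N$.

We determine the local minimax rate, and it is different. Define
$$d=\min\big\{p,\ s^2,\ \max\{s,\sqrt s\,N^{1/4}\}\big\},\qquad \eta=\Big|\frac2w-1\Big|,\qquad \psi_w=\frac{s^{2\eta}d^{1-\eta}}{N}.$$
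Let $R_w$ be the minimax squared error in the $\ell_w$ operator norm over all $\epsilon$-LDP protocols. **Our main result** (Theorems 2 and 3) is that for all $\epsilon\le1$, $1\le s\le\min\{p-1,N\}$ and $1\le w\le\infty$,
$$\frac{c\,\psi_w}{\log^4(2s)}\ \le\ R_w\ \le\ C\,\psi_w\log^6(enp).\tag{1}$$
For $p\ge s^2$ there are three regimes, shown here without logarithms.

| Sparsity | Bound of [1] | $R_2$ | $R_1$ and $R_\infty$ |
|---|---|---|---|
| $s\le N^{1/6}$ | $s^2/N$ | $s^2/N$ | $s^2/N$ |
| $N^{1/6}\le s\le N^{1/2}$ | $s^2/N$ | $\sqrt s/N^{3/4}$ | $s^2/N$ |
| $N^{1/2}\le s\le N$ | $s^2/N$ | $s/N$ | $s^2/N$ |

In particular, the number of users needed for constant spectral error is nearly linear in $s$, rather than quadratic. A better threshold cannot achieve (1). Inside the middle regime, every post-processing of the perturbed matrix of [1] loses a polynomial factor (Proposition 1).

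The new exponent comes from the interplay of two kinds of samples. When a sample is spread over many coordinates, a random subset of the entries of $xx^T$ has small norm and can be reported with little noise. Concentrated samples do not allow this, but the trace constraint limits how many entries they can affect. Our estimator uses both facts. Our lower bound mixes the two kinds of samples so that their contributions cancel on most entries.

## 2. Related Work

Non-private thresholding was analyzed by Bickel and Levina [3] and by Cai and Zhou [4]. We borrow from [4] the idea of combining Assouad's method with a mixture inside each row.

The closest work is [1] and its sequel [2]. (The $\ell_w$ clause of Theorem 3 in the arXiv version of [1] prints $s$ where its argument gives $s^2$.) The sequel announces a lower bound for non-interactive protocols that matches the earlier upper bound. Theorem 2 shows that, for samples in the unit ball, no such bound can hold once $s$ exceeds $N^{1/6}$ by a polylogarithmic factor. For smaller $s$ and $p\ge s^2$, Theorem 3 proves it up to logarithms, and allows interaction.

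Kumar, Pandey, Sarkar and Tian [5] and Zhang [6] study the central model under a sub-Gaussian normalization, where the error is polynomial in $p$. Zhang samples entries at several scales, at rates quadratic in the scale, and applies matrix Bernstein to the reweighted sum. We use the same principle, which is related to level-set sampling [13] and multilevel Monte Carlo [14]. In the unit ball this principle alone is insufficient, because one entry of $xx^T$ can carry a constant fraction of its norm. Controlling the resulting bias, and proving that its cost is unavoidable, are our main contributions.

Our one-bit randomizer is a Gaussian variant of that of Duchi, Jordan and Wainwright [7]. Lemma 5(a) and Step 1 of the lower bound follow known arguments for interactive mean estimation [8, 9, 10]. Moment-matching priors are classical [12]. Issartel [11] uses them for functional estimation under sequentially interactive LDP. Our version for full interaction uses Azuma's convexity argument for multiplicative systems [15].

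## 3. Preliminaries

Throughout, $c,C$ denote positive absolute constants, $0<\epsilon\le1$, $N=n\epsilon^2$ and $\Lambda=\log(enp)$. "With high probability" means with probability at least $1-Ce^{-10\Lambda}$.

### 3.1 Local Differential Privacy

User $k\in[n]$ holds a record $x_k$. Users may speak in any order and any number of times. A message may depend on the speaker's record and private coins, on public coins, and on earlier messages.

**Definition 1.** A protocol is $\epsilon$-LDP if replacing one record changes the probability of every set of transcripts by a factor of at most $e^\epsilon$. The transcript includes the public coins.

Grouping the factors of the likelihood by speaker shows that the transcript $z$ has density
$$\prod_{k=1}^n f_k(z,x_k),\qquad 0<f_k(z,x)\le e^\epsilon f_k(z,x'),\tag{2}$$
with respect to a measure that does not depend on the data. This is the only property our lower bound uses.

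**Definition 2 (One-bit randomizer).** A user holds a matrix $Z$ with $\|Z\|_F\le1$ and is assigned an independent public standard Gaussian matrix $G$. She sends $y\in\{\pm1\}$ with conditional mean $\tanh(\epsilon/2)\,\|Z\|_F\operatorname{sign}\langle G,Z\rangle$. Her *report* is $\sqrt{\pi/2}\;yG/\tanh(\epsilon/2)$.

**Lemma 1.** Suppose $n'$ users hold i.i.d. copies of $Z$. Let $E$ be their average report minus $\mathbb EZ$. Fix $t\ge1$ and index sets $I,J$ of size at most $r$. With probability at least $1-e^{-t}$,
$$\|E_{I\times J}\|_2\le C\sqrt{(r+t)/(n'\epsilon^2)}.$$

*Proof.* Reports are unbiased because $\|Z\|_F\,\mathbb E_G[G\operatorname{sign}\langle G,Z\rangle]=\sqrt{2/\pi}\,Z$. For unit vectors $a,b$ we have $|a^T(yG)b|=|a^TGb|$. Hence $a^TEb$ is an average of independent centered variables with sub-Gaussian norm $O(1/\epsilon)$. Apply Hoeffding's inequality and a union bound over two $1/4$-nets, each of size at most $9^r$. ∎

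### 3.2 Private Sparse Covariance Estimation

For $1\le s<p$, let $\mathcal P(p,s)$ be the set of mean-zero distributions on the unit ball of $\mathbb R^p$ whose covariance $\Sigma=(\sigma_{ij})$ has at most $s$ nonzero off-diagonal entries per column. The records are i.i.d. from some $P\in\mathcal P(p,s)$, and
$$R_w=\inf_{\epsilon\text{-LDP protocols},\ \hat\Sigma}\ \ \sup_{P\in\mathcal P(p,s)}\mathbb E\|\hat\Sigma-\Sigma\|_w^2 .$$

The class in [1] also requires $\mathbb P(|a^Tx|>t)\le e^{-t^2/(2\sigma^2)}$ for unit vectors $a$. Our upper bound does not need this. Our hard distributions have mass at least $1/2$ at the origin, so they satisfy it whenever $\sigma\ge1$. Thus (1) also holds for that class.

Here $\|A\|_w$ is the $\ell_w\to\ell_w$ operator norm. So $\|A\|_1$ is the largest absolute column sum, $\|A\|_\infty$ is the largest absolute row sum, and $\|A\|_2^2\le\|A\|_1\|A\|_\infty$. For symmetric $A$, duality and the Riesz–Thorin theorem give
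$$\|A\|_w\le\|A\|_1^{\eta}\,\|A\|_2^{1-\eta}.\tag{3}$$
The map $\operatorname{clip}_b$ projects each entry of a matrix onto $[-b,b]$.

**Lemma 2 (Chernoff and matrix Bernstein [16]).**

(a) If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(X\ge2\mathbb EX+t)\le e^{-t}$.

(b) Let an $r\times r$ matrix $A$ have independent centered entries bounded by $R$. Suppose the variances in each row and each column sum to at most $V$. With probability at least $1-e^{-t}$,
$$\|A\|_2\le C\big(\sqrt{V(t+\log 2r)}+R(t+\log 2r)\big).$$

## 4. Method

### 4.1 A First Approach

The local protocol of [1] thresholds the matrix
$$Y=\frac1n\sum_kx_kx_k^T+G,$$
where $G$ is symmetric with i.i.d. $\mathcal N(0,\tau^2)$ entries on and above the diagonal. For privacy parameter $\delta\le1/2$ it has $\tau^2\ge1/N$. One might try to process $Y$ more cleverly. The next result limits what this can achieve.

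**Proposition 1.** Let $s\ge C$, and let $m$ be an integer with $s\le m\le\min\{p,s^2,(sN)^{1/3}/\log s\}$. Every estimator based on $Y$ has worst-case squared spectral error at least $cm/N$.

*Proof.* Put $\beta=10^{-4}\sqrt{m/N}/s$, $q=s/(4m)$ and $\rho=\beta\sqrt s\log s$. Draw $v$ uniformly from $\{0,1\}^m$, and draw a graph on $[m]$ with independent edges of probability $q$. Let $W_{ij}=\beta v_iv_j$ on edges and $W_{ij}=0$ elsewhere. Let $\Sigma$ be $W+\rho I_m$, padded with zeros.

Apply Chernoff bounds to the degrees, and Lemma 2(b) to the upper triangle of $W-\mathbb E[W|v]$. Since $m\le s^2$ and $s$ is large, there is an event $\mathcal E$ of probability at least $0.99$ on which:

- each row of $W$ with $v_j=1$ has between $s/32$ and $s$ nonzero entries;
- $\|W-\mathbb E[W|v]\|_2\le\rho-\beta$.

As $\mathbb E[W|v]\succeq-\beta I$, on $\mathcal E$ we have $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=m\rho\le10^{-4}$. Let $x$ be a randomly signed unit eigenvector of $\Sigma$, chosen with probability equal to its eigenvalue, and let $x=0$ otherwise. This law lies in $\mathcal P(p,s)$. Its empirical covariance has mean squared Frobenius error at most $10^{-4}/n\le10^{-4}\tau^2$. So $Y$ is within total variation $0.01$ of $\Sigma+G$.

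In the model $\Sigma+G$, fix all coordinates of $v$ except $v_j$. Changing $v_j$ from 0 to 1 affects fewer than $m$ independent entries. Each has $\chi^2$-divergence at most $q^2(e^{\beta^2/\tau^2}-1)\le10^{-8}/m$ from $\mathcal N(0,\tau^2)$. Hence every guess of $v_j$ from $\Sigma+G$ errs with probability at least $0.49$. So, with probability at least $0.4$, $\mathcal E$ holds and a given guess from $Y$ is wrong.

On $\mathcal E$, the row sum $\sum_{i\le m}\sigma_{ji}$ equals $\rho$ if $v_j=0$, and is at least $\rho+\beta s/32$ otherwise. Guess $v_j$ by comparing the estimated row sum with $\rho+\beta s/64$. Testing $\hat\Sigma-\Sigma$ on $\mathbf 1_{[m]}$ shows that the risk is at least $0.4(\beta s/64)^2=cm/N$. ∎

For $N^{1/6}\ll s\ll N^{1/2}$, the quantity $\min\{s^2,(sN)^{1/3}\}$ is polynomially larger than $\sqrt sN^{1/4}$. To reach (1), the server therefore needs more than $Y$.

### 4.2 Multilevel Thresholding

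Level $\ell$ of our protocol measures a random $4^{-\ell}$ fraction of the entries, with noise reduced by a factor $2^{-\ell}$. This requires clipping, which biases some entries. The number of biased entries in row $i$ is controlled by $\sigma_{ii}$, so we treat large and small diagonal entries separately.

For a large constant $C_1$, set
$$b_\ell=2^{-\ell},\quad q_\ell=4^{-\ell},\quad \kappa=\sqrt{20\Lambda},\quad \theta=\frac{C_1\Lambda^{3/2}}{\sqrt N},\quad \lambda=\max\{\Lambda\theta,\ s^{-1/2}N^{-1/4}\}.$$
Let $L$ be the largest $\ell\ge0$ with $sq_\ell\ge\Lambda$, or $0$ if there is none. Then $sq_L<4\Lambda$ and $L\le L_0:=\lfloor\log_4p\rfloor\le\Lambda-1$.

If $n<\Lambda$, the estimator $0$ already satisfies Theorem 2, because $\|\Sigma\|_w^2\le(s+1)^\eta$ by (3). We therefore assume $n\ge\Lambda$.

**Algorithm 1 (Multilevel LDP-Thresholding).**

1. Form disjoint groups $\ell=0,\dots,L_0$, each of $n'=\lfloor n/(L_0+1)\rfloor\ge n/(2\Lambda)$ users. Draw public i.i.d. uniform variables $U_{ij}\in[0,1]$ for $(i,j)\in[p]^2$. Put $S_\ell=\{(i,j):U_{ij}\le q_\ell\}$, and let $\Pi_\ell$ zero all entries outside $S_\ell$.

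2. A user in group $\ell$ computes $Z=\Pi_\ell\operatorname{clip}_{b_\ell}(xx^T)/(\kappa b_\ell)$. If $\|Z\|_F>1$, she resets $Z$ to $0$. She then applies the one-bit randomizer.

3. The server applies $\kappa b_\ell\Pi_\ell$ to the average report of group $\ell$, obtaining $Y_\ell$. It forms $T_\ell$ by zeroing the entries of $Y_\ell$ of magnitude at most $\theta b_\ell$.

4. Call $i$ *heavy* if $(Y_0)_{ii}>2\lambda$, and *light* otherwise. Write $A^\circ$ for the submatrix of $A$ consisting of its light rows.

5. For $1\le\ell\le L$, put $X_\ell=(\Pi_\ell\operatorname{clip}_{6\theta b_\ell}(T_\ell-T_{\ell-1}))^\circ$. Find a matrix $X'_\ell$ with
$$\|X'_\ell-X_\ell\|_\infty\le384\lambda b_\ell,\qquad \|X'_\ell\|_1\le144\,s\theta b_\ell q_\ell,\tag{4}$$
taking $X'_\ell=0$ if none exists. Put $V=T_0^\circ+\sum_{\ell=1}^Lq_\ell^{-1}X'_\ell$.

6. If $d=p$, let $\tilde\Sigma=Y_0$. Otherwise, if $d=s^2$, let $\tilde\Sigma=T_0$. In the remaining case, the light rows of $\tilde\Sigma$ are $V$, its heavy–light block is the transpose of its light–heavy block, and its heavy–heavy block is that of $Y_0$.

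7. Return a minimizer $\hat\Sigma$, over $\{M\succeq0:\operatorname{tr}M\le1\}$, of
$$\Phi_s(M)=\|M-T_0\|_1/s+\|M-\tilde\Sigma\|_2/\sqrt d.$$

Steps 5 and 7 are linear and semidefinite programs of polynomial size. Step 7 need only be solved to additive accuracy $N^{-1/2}$.

**Theorem 1.** Algorithm 1 is non-interactive and $\epsilon$-LDP.

*Proof.* Each user sends one bit, which depends only on her record and the coins. Given the public coins, each value of the bit has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these numbers is $e^\epsilon$. ∎

For the error analysis, let $\Omega$ be the support of $\Sigma$ and let $F_{ij}=\mathbb E\,x(i)^2x(j)^2$, where $x(i)$ is the $i$-th coordinate of a sample. Since $\|x\|_2\le1$,
$$\sum_jF_{ij}\le\sigma_{ii}.\tag{5}$$
Define the *biased positions* by $B_0=\emptyset$ and $B_\ell=\{(i,j):F_{ij}>\theta q_\ell/2\}$ for $\ell\ge1$. These sets are deterministic and increase with $\ell$.

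**Lemma 3.** With high probability, the following hold for all $0\le\ell\le L$.

(a) For $(i,j)\in S_\ell\setminus B_\ell$, we have $|(Y_\ell)_{ij}-\sigma_{ij}|\le\theta b_\ell$. Consequently
$$|(T_\ell)_{ij}-\sigma_{ij}|\le2\theta b_\ell\,\mathbf 1[(i,j)\in\Omega].\tag{6}$$

(b) Each row and column of $\Omega\cap S_\ell$ has at most $24sq_\ell$ positions.

(c) Each light row of $B_\ell\cap S_\ell$ has at most $32\lambda/\theta$ positions. Each heavy $i$ has $\sigma_{ii}>\lambda$.

*Proof.* (a) For fixed $x$, the quantity $\|\Pi_\ell\operatorname{clip}_{b_\ell}(xx^T)\|_F^2/b_\ell^2$ is a sum of independent $[0,1]$-valued variables. Its mean is at most $q_\ell/b_\ell^2=1$. By Lemma 2(a), the reset in Step 2 has probability at most $e^{-18\Lambda}$. By Markov's inequality, with high probability over the sets $S_\ell$, a sample from $P$ is reset with conditional probability at most $1/n$ at every level.

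Condition on such sets and let $(i,j)\in S_\ell$. Resetting changes the mean of $(Y_\ell)_{ij}$ by at most $b_\ell/n\le\theta b_\ell/4$. Clipping does nothing at level 0. At other levels it changes the mean by at most
$$\mathbb E(|x(i)x(j)|-b_\ell)_+\le F_{ij}/b_\ell,$$
which is at most $\theta b_\ell/2$ outside $B_\ell$. By Lemma 1 and a union bound, every entry is within $C\kappa b_\ell\sqrt{\Lambda/(n'\epsilon^2)}\le\theta b_\ell/4$ of its mean. Adding these three errors proves the first claim. The definition of $T_\ell$ then gives (6).

(b) At level 0 the count is at most $s+1$. For $1\le\ell\le L$, Lemma 2(a) bounds it by $2(s+1)q_\ell+20\Lambda\le24sq_\ell$.

(c) Part (a) at level 0 and $\theta\le\lambda$ show that heavy indices have $\sigma_{ii}>\lambda$ and light ones have $\sigma_{ii}\le3\lambda$. By (5), row $i$ of $B_\ell$ has at most $2\sigma_{ii}/(\theta q_\ell)$ positions. By Lemma 2(a), simultaneously for all $i$, at most $4\sigma_{ii}/\theta+20\Lambda$ of them lie in $S_\ell$. Now use $\Lambda\le\lambda/\theta$. ∎

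The key lemma controls the light rows.

**Lemma 4.** With high probability, $\|V-\Sigma^\circ\|_2\le C\Lambda\sqrt{s\lambda\theta}$.

*Proof.* Let $D_\ell$ agree with $T_\ell-\Sigma$ at those positions of $S_\ell$ where (6) holds, and let it vanish elsewhere. Then $D_\ell$ is always supported on $\Omega\cap S_\ell$ and has entries bounded by $2\theta b_\ell$. It is determined by $S_\ell$ and the reports of group $\ell$. Define the ideal increments and the ideal estimator by
$$X^*_\ell=\Pi_\ell(D_\ell-D_{\ell-1}),\qquad \Sigma^*=\Sigma+D_0+\sum_{\ell=1}^Lq_\ell^{-1}X^*_\ell .$$

*Step 1: $\Sigma^*$ is close to $\Sigma$.* Since $\Pi_\ell D_\ell=D_\ell$, regrouping gives
$$\Sigma^*-\Sigma=\sum_{\ell=0}^{L-1}q_\ell^{-1}(D_\ell-4\Pi_{\ell+1}D_\ell)+q_L^{-1}D_L .\tag{7}$$
By Lemma 3(b), the last term has norm at most $48s\theta b_L\le96\,\theta\sqrt{s\Lambda}$.

For $\ell<L$, condition on a set $S_\ell$ satisfying Lemma 3(b) and on the reports of group $\ell$. Each position of $S_\ell$ still belongs to $S_{\ell+1}$ independently with probability $1/4$. So the $\ell$-th summand in (7) has independent centered entries, bounded by $6\theta/b_\ell\le6\theta\sqrt{s/\Lambda}$. The variances in any row or column sum to at most
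$$24sq_\ell\cdot3(2\theta b_\ell/q_\ell)^2=288s\theta^2 .$$
Lemma 2(b) bounds the norm of this summand by $C\theta\sqrt{s\Lambda}$. Sum over $\ell$ and use $\Lambda\theta\le\lambda$. With high probability,
$$\|\Sigma^*-\Sigma\|_2\le C\Lambda\sqrt{s\lambda\theta}.$$

*Step 2: $V$ is close to $(\Sigma^*)^\circ$.* Work on the event of Lemma 3, where $T_0=\Sigma+D_0$. Fix $1\le\ell\le L$. The entries of $X_\ell^*$ are bounded by $6\theta b_\ell$. On $S_\ell\setminus B_\ell$, inequality (6) holds at both levels $\ell$ and $\ell-1$. Hence $X_\ell$ and $(X^*_\ell)^\circ$ differ only on $S_\ell\cap B_\ell$, and by at most $12\theta b_\ell$ per entry. Parts (c) and (b) of Lemma 3 give
$$\|(X^*_\ell)^\circ-X_\ell\|_\infty\le12\theta b_\ell\cdot\frac{32\lambda}{\theta},\qquad \|(X_\ell^*)^\circ\|_1\le6\theta b_\ell\cdot24sq_\ell .$$
So $(X_\ell^*)^\circ$ satisfies (4), and the program is feasible. The difference $\Delta$ of any two solutions of (4) obeys
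$$\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1\le768\lambda b_\ell\cdot288\,s\theta b_\ell q_\ell=Cq_\ell^2\,s\lambda\theta .$$
Dividing $\|\Delta\|_2$ by $q_\ell$ and summing over the levels gives $\|V-(\Sigma^*)^\circ\|_2\le C\Lambda\sqrt{s\lambda\theta}$. ∎

**Theorem 2.** For every $P\in\mathcal P(p,s)$ and every $1\le w\le\infty$, the output of Algorithm 1 satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_w^2\le C\Lambda^6\psi_w .$$

*Proof.* We first show that, with high probability,
$$\|\tilde\Sigma-\Sigma\|_2^2\le C\Lambda^6d/N.\tag{8}$$

Level 0 involves no clipping or resetting, so $Y_0$ is unbiased. By Lemma 1, for a fixed set $I$, with high probability
$$\|(Y_0-\Sigma)_{I\times I}\|_2^2\le C\Lambda^2(|I|+\Lambda)/N.\tag{9}$$
Taking $I=[p]$ proves (8) when $d=p$. By (6), both $\|T_0-\Sigma\|_1$ and $\|T_0-\Sigma\|_\infty$ are at most $4s\theta$. This proves (8) when $d=s^2$.

In the remaining case, apply (9) to the deterministic set $I=\{i:\sigma_{ii}>\lambda\}$. It contains every heavy index, and $|I|\le1/\lambda$ because $\operatorname{tr}\Sigma\le1$. Lemma 4 controls the other blocks. Therefore
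$$\|\tilde\Sigma-\Sigma\|_2^2\le C\Lambda^2\Big(s\lambda\theta+\frac1{\lambda N}+\frac\Lambda N\Big)\le C\Lambda^6\Big(\frac sN+\frac{\sqrt s}{N^{3/4}}\Big),$$
which is (8).

It follows that, with high probability,
$$\Phi_s(\hat\Sigma)\le\Phi_s(\Sigma)\le C_2\Lambda^3/\sqrt N\tag{10}$$
for an absolute constant $C_2$. The triangle inequality gives
$$\|\hat\Sigma-\Sigma\|_1\le2C_2\Lambda^3s/\sqrt N,\qquad\|\hat\Sigma-\Sigma\|_2\le2C_2\Lambda^3\sqrt{d/N}.$$
Now apply (3). On the exceptional event the squared loss is at most $4p$, which adds $O(1/N)$ to the risk. ∎

**Corollary 1.** The bound of Theorem 2 can be attained without knowing $s$.

*Proof.* The messages do not depend on $s$. For each $1\le r<p$, run Steps 4–6 with $r$ in place of $s$, and put
$$\mathcal C_r=\{M\succeq0:\ \operatorname{tr}M\le1,\ \Phi_r(M)\le C_2\Lambda^3/\sqrt N\}.$$
Return a point of $\bigcap_{r\ge\hat s}\mathcal C_r$, where $\hat s$ is the smallest index for which this set is nonempty. Return $0$ if there is no such index. By (10) and a union bound, $\Sigma\in\bigcap_{r\ge s}\mathcal C_r$ except with probability $Ce^{-9\Lambda}$. In that case $\hat s\le s$, so the output lies in $\mathcal C_s$. The end of the previous proof then applies. ∎

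## 5. Lower Bound

**Theorem 3.** Let $1\le s\le\min\{p-1,N\}$ and $1\le w\le\infty$. For every $\epsilon$-LDP protocol, with arbitrary interaction, and every estimator,
$$\sup_{P\in\mathcal P(p,s)}\mathbb E\|\hat\Sigma-\Sigma\|_w^2\ge\frac{c\,\psi_w}{\log^4(2s)} .$$

The hard instance starts from a dense rank-one block that is difficult to learn. We then add samples with two nonzero coordinates, whose contribution cancels most entries of that block exactly. Their weights are random, with low moments that do not depend on the block. The covariance becomes sparse, while the transcript reveals almost nothing more.

### 5.1 Two Lemmas

Write $M_P$ for the law of the transcript when the records are i.i.d. from $P$. Let $\gamma$ be a signed measure such that $P+\gamma$ is also a probability measure, and let $\|\gamma\|$ be the total mass of $|\gamma|$. With $f_k$ as in (2), define
$$r_k(z,x)=\frac{f_k(z,x)}{\int f_k(z,\cdot)\,dP}-1,\qquad \xi_k(z)=\int r_k(z,\cdot)\,d\gamma .$$
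Then $|r_k|\le e^\epsilon-1\le2\epsilon$ and $1+\xi_k\ge e^{-1}$. Moreover, for $t\in[0,1]$ and every nonempty $S\subseteq[n]$,
$$\frac{dM_{P+t\gamma}}{dM_P}=\prod_k(1+t\xi_k),\qquad \mathbb E_{M_P}\prod_{k\in S}\xi_k=0.\tag{11}$$
To see the second identity, note that its left side is the integral of (2) over $z$, over $x_k$ against $\gamma$ for $k\in S$, and over $x_k$ against $P$ for $k\notin S$. The integral over $z$ equals 1, and $\gamma$ has total mass 0.

**Lemma 5.**

(a) $\mathrm{KL}(M_P\|M_{P+\gamma})\le e\sum_k\mathbb E_{M_P}\xi_k^2$. In particular, if $\|\gamma\|\le2h$, then $\mathrm{TV}(M_P,M_{P+\gamma})\le5h\sqrt N$.

(b) Suppose $\|\gamma\|\le2h$ with $h\le1/(8\sqrt N)$. If two laws $\mu,\mu'$ on $[0,1]$ have the same first $K$ moments, then
$$\mathrm{TV}\Big(\int M_{P+t\gamma}\,d\mu(t),\ \int M_{P+t\gamma}\,d\mu'(t)\Big)\le2^{-K}.$$

*Proof.* (a) By (11), the divergence equals $\sum_k\mathbb E[\xi_k-\log(1+\xi_k)]$. Each integrand is at most $\xi_k^2/(1+\xi_k)\le e\xi_k^2$. For the second claim, use $|\xi_k|\le\beta:=4\epsilon h$ and Pinsker's inequality.

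(b) Fix a complex number $\zeta$ with $|\zeta|=2$. The function $y\mapsto|1+\zeta y|$ is convex, so on $[-\beta,\beta]$ it lies below its chord $A+By$. Here
$$A=\tfrac12(|1+\zeta\beta|+|1-\zeta\beta|)\le\sqrt{1+4\beta^2}.$$
Expanding the product and using (11),
$$\mathbb E\Big|\prod_k(1+\zeta\xi_k)\Big|\le\mathbb E\prod_k(A+B\xi_k)=A^n\le e^{32Nh^2}\le2 .$$
Write $\prod_k(1+\zeta\xi_k)=\sum_j a_j\zeta^j$. Cauchy's formula gives $\mathbb E|a_j|\le2\cdot2^{-j}$. The $j$-th moments of $\mu$ and $\mu'$ agree for $j\le K$, and differ by at most 1 otherwise. So the distance is at most $\frac12\sum_{j>K}\mathbb E|a_j|\le2^{-K}$. ∎

**Lemma 6.** For $0<a\le1$ and $K\ge2$, there are laws $\mu_0,\mu_1$ on $[0,1]$ with the same first $K$ moments such that
$$\mu_0(t\ne0)\le K^2a,\qquad\mu_1(t\ne a)\le K^2a .$$
Their common first and second moments are at most $K^2a$.

*Proof.* For a polynomial $Q$ of degree at most $K$, the Markov brothers' inequality gives $|Q(a)-Q(0)|\le2K^2a\sup_{[0,1]}|Q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$ with $\|\nu\|\le2K^2a$ and $\int Q\,d\nu=Q(a)-Q(0)$ for all such $Q$.

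Taking $Q=1$ shows that $\nu^+$ and $\nu^-$ have the same mass, which is at most $K^2a$. Let $\mu_0$ and $\mu_1$ be the normalizations of $\delta_0+\nu^+$ and $\delta_a+\nu^-$. The last claim follows by computing the moments under $\mu_0$. ∎

### 5.2 Proof of Theorem 3

Transposing the estimator exchanges $w$ with its conjugate exponent, which has the same $\eta$. So assume $w\le2$, which gives $2/w=1+\eta$.

**Step 1: a bound of order $s^{1+\eta}/N$.** Put $\alpha=\frac1{20}\sqrt{s/N}$ and draw $v$ uniformly from $\{\pm1\}^s$. Let $y_1,\dots,y_s$ be independent signs with means $\alpha v_j$. Under $P_v$, the sample is $0$ with probability $1/2$. Otherwise it is
$$\pm(1,\ y/\sqrt s,\ 0,\dots,0)/\sqrt2,$$
with an independent uniform sign. Then $P_v\in\mathcal P(p,s)$ and $\sigma_{j+1,1}=v_j/(80\sqrt N)$.

Flipping $v_j$ multiplies $P_v$ by $1+\phi_j$, where
$$\phi_j=-\mathbf 1[x\ne0]\,\frac{2\alpha v_jy_j}{1+\alpha v_jy_j}.$$
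The functions $\phi_j$ are orthogonal in $L^2(P_v)$ and bounded by $4\alpha$. Bessel's inequality gives $\sum_j(\int r_k\phi_j\,dP_v)^2\le64\alpha^2\epsilon^2$ for every $k$ and $z$. By Lemma 5(a), the $s$ divergences sum to at most $64eN\alpha^2$. The corresponding total variation distances thus average to at most $\sqrt{32eN\alpha^2/s}<1/2$.

Guess $v_j$ by the sign of $\hat\Sigma_{j+1,1}$, and let $\varphi$ be the fraction of wrong guesses. Then $\mathbb E\varphi\ge1/4$. Testing on $e_1$ gives $\|\hat\Sigma-\Sigma\|_w^2\ge\varphi^2s^{1+\eta}/(6400N)$. So the risk is at least $cs^{1+\eta}/N$.

**Step 2: parameters.** Put $K=\lceil\log_2(32s^2)\rceil$ and $\Gamma=1600K^2$. If $d\le\Gamma^2s$, then $\psi_w\le\Gamma^2s^{1+\eta}/N$, and Step 1 proves the theorem.

Assume therefore that $d>\Gamma^2s$. The definition of $d$ then gives $d^2\le s\sqrt N$ and $s>\Gamma^2$. Set
$$g=\Big\lceil\frac d{\Gamma s}\Big\rceil,\qquad m=\Big\lfloor\frac d{\Gamma^2}\Big\rfloor,\qquad h=\frac1{100\sqrt N}.$$
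From $g\le2d/(\Gamma s)$ and $d\le s^2$ we obtain
$$\Gamma\le g\le\frac{2s}\Gamma,\qquad s\le m\le\frac{gs}\Gamma,\qquad g^2+m\le d\le\min\{p,s^2\},\qquad g^2h\le mgh\le\Gamma^{-3}.\tag{12}$$

**Step 3: the prior.** Choose disjoint sets $I,J\subset[p]$ with $|I|=g^2$ and $|J|=m$. Divide $I$ into $g$ blocks of size $g$. Consider the space of vectors supported on $I$ and constant on each block. Extend $u=\mathbf 1_I/g$ to an orthonormal basis $u,u_1,\dots,u_{g-1}$ of this space.

Take $\mu_0,\mu_1$ from Lemma 6 with $a=1/g$. Draw $v$ uniformly from $\{0,1\}^J$. Given $v$, draw $t_{ij}\sim\mu_{v_j}$ independently for $i\in I$ and $j\in J$. Call $t$ *admissible* if $h\sum_{ij}t_{ij}\le1/4$.

Write $[y]=(\delta_y+\delta_{-y})/2$. For admissible $t$, let $P_{v,t}$ consist of
$$h\sum_{j\in J}\Big[\frac{u-v_je_j}{\sqrt2}\Big]+h\sum_{i\in I,\,j\in J}t_{ij}\Big[\frac{e_i+e_j}{\sqrt2}\Big]+\frac{mh}2\sum_{l=1}^{g-1}[u_l],$$
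with the remaining mass at the origin. The displayed mass is at most $mgh+1/4\le1/2$. For inadmissible $t$, set $P_{v,t}=\delta_0$.

For admissible $t$, the covariance has the following blocks.

- The $J\times J$ block is diagonal.
- The $I\times I$ block is a diagonal matrix plus $\frac{mh}2(uu^T+\sum_lu_lu_l^T)$. It is therefore block diagonal, with blocks of size $g\le s/2$.
- The remaining entries are
$$\sigma_{ji}=\frac h2\Big(t_{ij}-\frac{v_j}g\Big),\qquad i\in I,\ j\in J.\tag{13}$$

Given $v$, the quantities in (13) are independent, and each is nonzero with probability at most $K^2/g$. By (12), the expected number of nonzero ones in any row or column is at most $\max\{mK^2/g,\ gK^2\}\le s/800$. By Lemma 2(a), all these counts are below $s/2$ except with probability $s^2e^{-s/4}$.

Also, for every $v$,
$$\mathbb P\Big(h\sum_{ij}t_{ij}>\tfrac18\ \Big|\ v\Big)\le8\,mghK^2\le8\Gamma^{-2}.\tag{14}$$
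Let $\mathcal E$ be the event that $t$ is admissible and $P_{v,t}\in\mathcal P(p,s)$. Since $s>\Gamma^2$, these bounds give $\mathbb P(\mathcal E)\ge0.99$.

**Step 4: the transcript hides each $v_j$.** Let $\bar M_{v,v'}$ be the average of $M_{P_{v,t}}$ when $t$ is drawn from the prior associated with $v'$. Thus $\bar M_{v,v}$ is the law of the transcript given $v$. Suppose $v$ and $v'$ differ only at $j$.

For every $t$ we have $\|P_{v,t}-P_{v',t}\|\le2h$. Lemma 5(a) gives
$$\mathrm{TV}(\bar M_{v,v},\bar M_{v',v})\le1/20 .$$

To compare $\bar M_{v',v}$ with $\bar M_{v',v'}$, condition on all $t_{ij'}$ with $j'\ne j$. These have the same law in both mixtures. By (14), except with probability $8\Gamma^{-2}$, their sum is at most $1/(8h)$. Since $g^2h\le1/8$, every choice of the remaining weights is then admissible.

Change the laws of these $g^2$ remaining weights one at a time. With all other weights fixed, Lemma 5(b) applies with $\gamma=h([(e_i+e_j)/\sqrt2]-\delta_0)$. So each change costs at most $2^{-K}$. Altogether,
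$$\mathrm{TV}(\bar M_{v,v},\bar M_{v',v'})\le\tfrac1{20}+8\Gamma^{-2}+g^22^{-K}\le\tfrac1{10}.$$
Hence every guess of $v_j$ from the transcript is wrong with probability at least $0.45$.

**Step 5: an accurate estimate would reveal $v$.** Let $\bar t$ be the common mean of $\mu_0$ and $\mu_1$. Given $v$, the sum $\sum_it_{ij}$ has mean $g^2\bar t$ and variance at most $gK^2$. Call $j$ *typical* if this sum is within $g/4$ of its mean. By Chebyshev's inequality, $j$ is atypical with probability at most $16K^2/g\le0.01$.

By (13),
$$\sum_{i\in I}\sigma_{ji}=\frac h2\Big(\sum_{i\in I}t_{ij}-gv_j\Big).$$
Guess $v_j=1$ exactly when $\sum_{i\in I}\hat\Sigma_{ji}<\frac h2(g^2\bar t-g/2)$. On $\mathcal E$, a wrong guess at a typical $j$ forces
$$\Big|\sum_{i\in I}(\hat\Sigma-\Sigma)_{ji}\Big|\ge hg/8 .$$

Let $\varphi$ be the fraction of indices in $J$ that are typical and wrongly guessed, and set $\varphi=0$ off $\mathcal E$. Then $\mathbb E\varphi\ge0.43$. Testing on $\mathbf 1_I$ gives, on $\mathcal E$,
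$$\|\hat\Sigma-\Sigma\|_w^2\ge\Big(\frac{\varphi m}{g^2}\Big)^{2/w}\Big(\frac{hg}8\Big)^2\ge\frac{\varphi^2h^2}{64}\,m^{1+\eta}g^{-2\eta}\ge c\,\varphi^2\,\frac{s^{2\eta}d^{1-\eta}}{\Gamma^2N}.$$
The last step uses $m\ge d/(2\Gamma^2)$ and $g\le2d/(\Gamma s)$.

The worst-case risk over $\mathcal P(p,s)$ is at least the prior expectation of $\mathbf 1_{\mathcal E}$ times the loss. Since $\Gamma^2=O(\log^4(2s))$, the theorem follows. ∎

### 5.3 Extension to Approximate Privacy

The protocol of [1] is $(\epsilon,\delta)$-LDP. This relaxation does not improve the rate when $\delta$ is small and each user speaks once.

**Corollary 2.** Let $\epsilon\le1/3$ and $\delta\le1/(100n)$. Theorem 3 also holds for protocols in which each user speaks once, through an adaptively chosen $(\epsilon,\delta)$-private randomizer.

*Proof.* Let $Q_x$ be the output law of such a randomizer on input $x$. Discard the part singular to $Q_0$, clip $dQ_x/dQ_0$ to $[e^{-\epsilon},e^\epsilon]$, and normalize. Before normalization, this removes mass at most $\delta$ and adds mass at most $\delta$. So the new law is within total variation $2\delta$ of $Q_x$.

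The new likelihood ratios are at most $e^{2\epsilon}(1+\delta)/(1-\delta)\le e^{3\epsilon}$, because $N\ge1$ implies $\delta\le\epsilon/100$. Replacing every randomizer thus gives a $3\epsilon$-LDP protocol whose transcript is within $2n\delta\le0.02$ of the original. Run the preceding proof for that protocol. Returning to the original protocol lowers each bound on $\mathbb E\varphi$ by at most $0.02$. Replacing $N$ by $9N$ changes $\psi_w$ by a constant factor. ∎

## 6. Conclusion and Discussion

We have determined, up to logarithms, the locally private minimax rate for sparse covariance estimation in the unit ball, in every $\ell_w$ operator norm. Thresholding a perturbed covariance matrix is nearly optimal for $w\in\{1,\infty\}$. For every other $w$ and $p\ge s^2$, the rate changes at $s\approx N^{1/6}$ and again at $s\approx N^{1/2}$. Beyond the second point, the whole problem is essentially no harder than estimating a single row with known support. Interaction improves the rate by at most logarithmic factors.

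Two questions remain. First, the logarithmic factors in (1) do not match, and we have not optimized them. Second, our results assume $\epsilon\le1$. For larger $\epsilon$, a user with a concentrated sample can reveal much more about it, so the transition points may move.
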